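# A Short Analysis of Cutting Planes Through a Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Vempala find a point in a convex set in $\mathbb{R}^n$ by repeatedly cutting an enclosing polytope through the average of $O(n)$ uniform random points. Their main theorem says that $2nL$ cuts suffice with high probability, provided the set lies in a known cube and contains a cube $2^{-L}$ times as wide. We give a short proof from Prékopa's theorem and the Markov and Cauchy–Schwarz inequalities. It uses no centroid, no isotropic position and no bound on cross-sections. Their generalization of Grünbaum's theorem is then no longer needed for this purpose, and we give it a separate short proof.

## 1 Introduction

A cutting-plane method maintains a convex body that contains the feasible set, and looks for a query point through which every hyperplane splits the body fairly evenly. The centroid is such a point [Grünbaum 1960, Levin 1965], but it is hard to compute. Bertsimas and Vempala [2004], cited below as BV, showed that the average of $O(n)$ random points does almost as well. This gives their main result, a bound of $2nL$ on the number of oracle calls (BV, Lemma 5 and Theorem 6).

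Their proof goes through the centroid. Put the body in isotropic position. By Grünbaum's theorem, a halfspace through the centroid holds at least $1/e$ of the volume. Every one-dimensional marginal has density at most 1, so a halfspace at distance $t$ holds at least $1/e-t$ (BV, Theorem 3). A variance computation then shows that the average is near the centroid. The later accounts we know, such as [Bubeck 2015], follow this plan.

Most of the work lies in the density bound. It has several other proofs [Fradelizi 1999, Lovász and Vempala 2007, Bobkov and Chistyakov 2015, Gaxiola et al. 2025]. The usual method is to reduce to an extremal family, such as cones or two-sided exponentials, and compute there.

In this paper we study the average directly. For one fixed direction, Markov's inequality shows that an uneven cut is exponentially unlikely. To handle all directions, we view the average as the midpoint of two independent averages and apply Cauchy–Schwarz. This costs a square root and a factor $2^{n+1}$, which $O(n)$ samples absorb. The entire proof consists of Lemma 2 and Sections 4.1 and 4.2.

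Section 5 is not needed for that proof. It derives the inequality $1/e-t$ without any extremal family, and recovers the bound of $O^*(n^4)$ random-walk steps per iteration from published sampling results.

Several ingredients are old. The logarithm of a tail probability is a classical tool in reliability theory, where Jensen's inequality applied to it gives the constant $1/e$ [Barlow and Proschan 1965]. Lemma 4 is a Chernoff version of that argument, close in spirit to [Brazitikos and Chasapis 2024]. The midpoint density with its factor $2^n$ appears in [Stein 1956], and Cover and Zhang [1994] use logconcavity at a midpoint to bound entropy. The smallest volume fraction in a halfspace containing a given point is its Tukey depth, studied in [Brazitikos et al. 2022, Pafis 2026]. We have not seen the arguments for Theorem 3 and Lemma 8 elsewhere.

## 2 The algorithm

The closed convex set $K$ lies in the axis-aligned cube of width $R$ centered at the origin. If $K$ is nonempty, it contains a cube of width $r$, where $0<r<R$. Given $z$, a *separation oracle* either confirms that $z\in K$ or returns a unit vector $a$ with $a^Tx\le a^Tz$ for all $x\in K$. Put $L=\log_2(R/r)$ and $T=\lceil 2nL\rceil$. (BV leave the base and the rounding implicit.) Their algorithm is the following.

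**Algorithm.**
Input: a separation oracle for $K$, the numbers $R$ and $L$, and a sample size $N$.
Output: a point of $K$, or the answer "empty".

1. Start with $P$ equal to the cube of width $R$, and $z=0$.
2. Query $z$. If $z\in K$, return it. Otherwise receive $a$ and replace $P$ by $P\cap\{x: a^Tx\le a^Tz\}$.
3. Replace $z$ by the average of $N$ independent uniform points of $P$.
4. If $T$ queries have been made, answer "empty". Otherwise go to step 2.

The only possible error is to answer "empty" when $K$ is not. Table 1 compares the two analyses for error probability $\delta$. The smaller sample sizes could also be reached by adding concentration inequalities to the earlier proof, but here they take no extra work.

| Analysis | Geometric facts used | $N$ in general | $N$ for $m$ inequalities, fixed $\delta$ |
|---|---|---|---|
| BV | Brunn–Minkowski, Grünbaum's theorem, density bound, isotropic position | $O(n/\delta)$ | $O(\log^2 m)$ |
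| This paper | Prékopa's theorem | $O(n+\log(1/\delta))$ | $O(\log m)$ |

Table 1: Comparison of the analyses

## 3 Preliminaries

A *convex body* is a compact convex set with nonempty interior. A function $f\ge 0$ is *logconcave* if $f(\lambda x+(1-\lambda)y)\ge f(x)^\lambda f(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. We use the standard functional form of the Brunn–Minkowski inequality.

**Theorem 1** [Prékopa 1973] *If $f(x,y)$ is logconcave on $\mathbb{R}^n\times\mathbb{R}^m$ and integrable in $y$ for each $x$, then $x\mapsto\int f(x,y)\,dy$ is logconcave.*

In particular, a convolution of logconcave densities is logconcave. So an average of independent uniform points of a convex body has a logconcave density.

**Definition 1** *For a convex body $P$ and a unit vector $a$, let*

$$S_a(x)=\frac{\mathrm{vol}\{y\in P: a^Ty\ge a^Tx\}}{\mathrm{vol}(P)}.$$

*A point $x$ is* deep *in $P$ if $S_a(x)\ge\frac13$ for every $a$, and* shallow *otherwise.*

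Thus $S_a(z)$ is the fraction of $P$ removed in step 2. Each $S_a$ is continuous, so the shallow points form an open set.

**Lemma 2** *The function $S_a$ is logconcave. If $y$ is uniform in $P$, then $S_a(y)$ is uniform in $[0,1]$.*

**Proof**
For the first claim, apply Theorem 1 to the indicator of the convex set $\{(x,y): y\in P,\ a^Ty\ge a^Tx\}$. For the second, $S_a(y)=1-F(a^Ty)$, where $F$ is the distribution function of $a^Ty$, and $F$ is continuous. ∎

## 4 Analysis

We show that the average is very likely to be deep, and then count iterations.

### 4.1 Geometric properties

**Theorem 3** *Let $N$ be even, and let $z$ be the average of $N$ independent uniform points of a convex body in $\mathbb{R}^n$. Then*

$$\Pr(z\text{ is shallow})\le 2^{n+1}e^{-N/1000}.$$

We begin with a single direction.

**Lemma 4** *Let $\bar y$ be the average of $k$ independent uniform points $y_1,\dots,y_k$ of a convex body. For each fixed unit vector $a$,*

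$$\Pr\left(S_a(\bar y)<\tfrac13\right)\le e^{-k/250}.$$

**Proof**
By Lemma 2, the variables $U_i=S_a(y_i)$ are independent and uniform in $[0,1]$, and $S_a(\bar y)^k\ge U_1\cdots U_k$. Since $\mathsf{E}(U_i^{-1/10})=\frac{10}{9}$, Markov's inequality gives

$$\Pr\left(S_a(\bar y)<\tfrac13\right)\le\Pr\left((U_1\cdots U_k)^{-1/10}>3^{k/10}\right)\le\left(\tfrac{10}{9}\cdot 3^{-1/10}\right)^k.$$

Finally, $\frac1{10}\ln 3-\ln\frac{10}{9}=0.0045\ldots>\frac1{250}$. ∎

**Proof** (of Theorem 3)
Let $k=N/2$, and let $g$ be the logconcave density of the average of $k$ points. As $z$ is the midpoint of two independent such averages, it has density

$$h(x)=2^n\int g(x+w)\,g(x-w)\,dw.$$

Fix a shallow point $x$ and a direction $a$ with $S_a(x)<\frac13$. Whenever $a^Tw\ge0$ we also have $S_a(x+w)<\frac13$. Hence, by Lemma 4,

$$\int_{a^Tw\ge0}g(x+w)\,dw\le e^{-k/250}.\tag{1}$$

It follows that

$$\begin{aligned}
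h(x)&=2^{n+1}\int_{a^Tw\ge0}g(x+w)\,g(x-w)\,dw &&\text{(the integrand is even)}\\
&\le 2^{n+1}g(x)\int_{a^Tw\ge0}\sqrt{g(x+w)\,g(x-w)}\,dw &&\text{($g$ is logconcave)}\\
&\le 2^{n+1}g(x)\,e^{-k/500} &&\text{(Cauchy–Schwarz, (1), and $\textstyle\int g=1$).}
\end{aligned}$$

The last bound does not involve $a$. Integrating it over all shallow $x$ proves the theorem. ∎

### 4.2 Number of iterations

We can now prove the theorem of Bertsimas and Vempala.

**Theorem 5** *Let $K$ be as in Section 2, let $0<\delta<1$, and let $N\ge1000\,(n+\ln(14/\delta))$ be even. If $K$ is nonempty, then with probability at least $1-\delta$ the algorithm finds a point of $K$ within $\lceil 2nL\rceil$ oracle calls.*

**Proof**
Call an iteration *bad* if its query point is shallow in the current $P$. The center of the cube is deep by symmetry. By Theorem 3, applied conditionally on the past, each later iteration is bad with probability at most $\epsilon=2^{n+1}e^{-N/1000}\le\delta/7$. So the expected number of bad iterations is at most $\epsilon T$.

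Suppose the algorithm answers "empty", and $G$ of its $T$ iterations are not bad. Each of these removes at least a third of $P$, and $P$ always contains $K$. Therefore

$$(2/3)^G\ge(r/R)^n=2^{-nL}.$$

Since $\log_2\frac32>\frac7{12}$, we get $G<\frac{12}{7}nL\le\frac67T$. Thus more than $T/7$ iterations are bad. By Markov's inequality, this has probability at most $7\epsilon\le\delta$. ∎

### 4.3 Fewer samples for linear programming

**Corollary 6** *Suppose also that $K$ is given by $m$ linear inequalities, and that the oracle returns the normal of a violated one. Then the conclusion of Theorem 5 holds for every $N\ge250\ln(7m/\delta)$.*

**Proof**
Now call an iteration bad if $S_a(z)<\frac13$ for one of the $m$ normals $a$. By Lemma 4, this has probability at most $me^{-N/250}\le\delta/7$. The rest of the count is unchanged. ∎

## 5 Isotropy and sampling

The proof of the main theorem is complete. This section treats two companion results of BV, their Theorems 3 and 12. A convex body is *isotropic* if a uniform point of it has mean $0$ and covariance matrix $I$. Every convex body has an isotropic affine image, and invertible affine maps preserve deep points.

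### 5.1 Cuts near the centroid

**Theorem 7** *Let $P$ be an isotropic convex body and let $\|z\|=t$. Every halfspace that contains $z$ holds at least a fraction $\frac1e-t$ of the volume of $P$.*

By Lemma 2, for uniform $y\in P$ the variable $-\ln S_a(y)$ is exponential with mean 1 and variance 1. The mean will give the term $1/e$. The variance gives the term $t$, through the following form of the density bound.

**Lemma 8** *If $P$ is isotropic, then each $S_a$ is 1-Lipschitz.*

**Proof**
Let $X=a^Ty$ with $y$ uniform in $P$, and let $F$ be its distribution function. Since $S_a(x)=1-F(a^Tx)$ and $X$ has a density, it suffices to show that $F'(s)\le1$ at each point $s$ of the interval $J=\{0<F<1\}$ where the derivative exists.

By Lemma 2 for $a$ and $-a$, the functions $u=-\ln(1-F)$ and $v=-\ln F$ are convex on $J$, and $u(X)$ and $v(X)$ have variance 1. Put

$$c=F'(s),\qquad q=F(s),\qquad p=1-q,\qquad \psi=pu-qv.$$

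Both $pu$ and $-qv$ are nondecreasing and have derivative $c$ at $s$. The first is convex, so its slope is at least $c$ to the right of $s$. The second is concave, so its slope is at least $c$ to the left of $s$. Hence $|\psi(x)-\psi(x')|\ge c|x-x'|$ throughout $J$. With $X'$ an independent copy of $X$,

$$c^2=\tfrac12c^2\,\mathsf{E}(X-X')^2\le\tfrac12\mathsf{E}\big(\psi(X)-\psi(X')\big)^2=\mathsf{Var}\,\psi(X)\le(p+q)^2=1.$$

The last inequality is the triangle inequality for standard deviations. ∎

**Proof** (of Theorem 7)
Let $a$ be the inner unit normal of the halfspace, so that the fraction in question is at least $S_a(z)$. By Lemma 2 and Jensen's inequality, $\ln S_a(0)\ge\mathsf{E}\ln S_a(y)=-1$. Lemma 8 then gives $S_a(z)\ge\frac1e-t$. ∎

BV observe that pairwise independent samples suffice, and their argument now applies. For such samples from an isotropic body, $\mathsf{E}\|z\|^2=n/N$. A shallow point has norm greater than $\frac1e-\frac13>\frac1{30}$, so $z$ is shallow with probability at most $900n/N$. Hence the conclusion of Theorem 5 holds with pairwise independent samples when $N\ge6300n/\delta$.

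### 5.2 Drawing the samples

BV implement step 3 using a published mixing bound and a published covariance estimate. We follow their plan with later versions of both tools, and claim no simplification of the tools themselves. In both statements, $0<\eta<\frac12$.

**Theorem 9** [Cousins and Vempala 2018, Theorem 1.2] *Suppose a convex body in $\mathbb{R}^n$ contains the unit ball, and its uniform point $y$ satisfies $\mathsf{E}\|y\|^2=O(n)$. Then an algorithm based on the ball walk, needing no warm start, produces a point within total variation distance $\eta$ of uniform using $n^3\,\mathrm{polylog}(n/\eta)$ membership tests.*

**Theorem 10** [Adamczak et al. 2010, Theorem 4.1] *Let $x_1,\dots,x_M$ be independent samples from a logconcave density on $\mathbb{R}^n$ with mean $0$ and covariance $\Sigma$. For a suitable $M=n\,\mathrm{polylog}(1/\eta)$, the matrix $A=\frac1M\sum x_ix_i^T$ satisfies $\frac12\Sigma\preceq A\preceq\frac32\Sigma$ with probability at least $1-\eta$.*

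A step of the walk makes one membership test in the explicit polytope $P$ and no call to the oracle for $K$. We assume exact real arithmetic, and $O^*$ hides powers of $\log(2nT/\delta)$.

**Theorem 11** *For $K$ as in Section 2, the algorithm can be implemented with error probability at most $\delta$, at most $T$ oracle calls, and $O^*(n^4)$ random-walk steps per iteration.*

**Proof**
We maintain two conditions at each query: $z$ is deep in $P$, and we hold a matrix $A$ with $\frac12\Sigma\preceq A\preceq\frac32\Sigma$, where $\Sigma$ is the covariance of $P$. Initially they hold with $A=R^2I/12$.

Under these conditions, the image of $P$ under $x\mapsto4A^{-1/2}(x-z)$ meets the hypotheses of Theorem 9. To check this, choose coordinates in which $P$ is isotropic. If $\|4A^{-1/2}(x-z)\|\le1$, then $\|x-z\|\le\frac14\sqrt{3/2}<\frac13$. Lemma 8 gives $S_a(x)>0$ for all $a$, so $x\in P$. Thus the image contains the unit ball. Also, Chebyshev's inequality in the direction of the deep point $z$ gives $\|z\|^2\le3$. So the image has second moment at most $32(n+3)$.

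We can therefore sample from $P$. Each run of the sampler can be coupled with a fresh, exactly uniform point so that the two differ with probability at most $\eta$. Since $z$ is deep, the cut keeps at least a third of $P$. Rejection then yields a uniform point of the new polytope within $O(\log(1/\eta))$ runs, except with probability $\eta$.

Use $N=O(n+\log(1/\eta))$ such points for the new $z$. Use $2M$ more for the new $A$, applying Theorem 10 to the differences $(y-y')/\sqrt2$ of disjoint pairs. By Theorems 3 and 10, both conditions are restored except with probability $2\eta$.

An iteration makes $n\,\mathrm{polylog}(1/\eta)$ runs, each stopped at its step budget. The probability that anything fails in $T$ iterations is at most $\eta\,nT\,\mathrm{polylog}(1/\eta)$. This is at most $\delta$ when $\eta$ is a small constant times $(\delta/nT)^2$, and the cost per iteration is then $O^*(n^4)$. If nothing fails, every query point is deep. Since $(2/3)^T<2^{-nL}$, the answer is then correct. ∎

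## 6 Extensions

The proof of Lemma 2 works for any logconcave density in place of the uniform one: multiply the indicator by that density. Theorems 3 and 7 therefore hold for all logconcave densities, with the same proofs.

The threshold $\frac13$ in Theorem 3 can be replaced by any $0<\beta<1/e$, with a different constant in the exponent. In Lemma 4, replace $\frac1{10}$ by a $\theta>0$ small enough that $\beta^\theta<1-\theta$.

We have not optimized constants. For exact bounds on the distribution functions behind Theorem 7, see [Pinelis 2026].

## References

[Adamczak et al. 2010] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, "Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles," *J. Amer. Math. Soc.* 23, 535–561, 2010.

[Barlow and Proschan 1965] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*, Wiley, 1965.

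[Bertsimas and Vempala 2004] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM* 51, 540–556, 2004. Statement numbers refer to the version of May 8, 2004.

[Bobkov and Chistyakov 2015] S. G. Bobkov and G. P. Chistyakov, "On concentration functions of random variables," *J. Theoret. Probab.* 28, 976–988, 2015.

[Brazitikos and Chasapis 2024] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," arXiv:2405.07253, 2024.

[Brazitikos et al. 2022] S. Brazitikos, A. Giannopoulos and M. Pafis, "Half-space depth of log-concave probability measures," arXiv:2201.11992, 2022.

[Bubeck 2015] S. Bubeck, "Convex optimization: algorithms and complexity," *Foundations and Trends in Machine Learning* 8, 231–357, 2015.

[Cousins and Vempala 2018] B. Cousins and S. Vempala, "Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume," *SIAM J. Comput.* 47, 1237–1273, 2018. Statement numbers refer to arXiv:1409.6011.

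[Cover and Zhang 1994] T. M. Cover and Z. Zhang, "On the maximum entropy of the sum of two dependent random variables," *IEEE Trans. Inform. Theory* 40, 1244–1246, 1994.

[Fradelizi 1999] M. Fradelizi, "Hyperplane sections of convex bodies in isotropic position," *Beiträge Algebra Geom.* 40, 163–183, 1999.

[Gaxiola et al. 2025] T. Gaxiola, J. Melbourne, V. Pigno and E. Pollard, "Anti-concentration inequalities for log-concave variables on the real line," arXiv:2505.05793, 2025.

[Grünbaum 1960] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.* 10, 1257–1261, 1960.

[Levin 1965] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady* 6, 286–290, 1965.

[Lovász and Vempala 2007] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* 30, 307–358, 2007.

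[Pafis 2026] M. Pafis, "Cramér transform, half-space depth and threshold phenomena for convex bodies," arXiv:2608.29972, 2026.

[Pinelis 2026] I. Pinelis, "Exact bounds on the distribution function of isotropic log-concave distributions," arXiv:2610.10289, 2026.

[Prékopa 1973] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. Szeged* 34, 335–343, 1973.

[Stein 1956] S. Stein, "The symmetry function in a convex body," *Pacific J. Math.* 6, 145–148, 1956.
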